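\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{boxedminipage}
\usepackage{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\SD}{\mathcal U^{\rm SD}}
\newcommand{\SR}{\mathcal U^{\rm SR}}

\title{A Short Convergence Proof for Team Variance Optimization in Stochastic Games with Separately Controlled Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the decentralized algorithm of Xia (2025) for reducing the team variance of $n$ players who control separate Markov chains. Xia's main theorem says that the algorithm stops after finitely many iterations, at a strict local minimum or a first-order stationary point among mixed policies. We deduce the whole theorem from one inequality: the change in team variance lies between two averages of the advantage function, one taken at the new team mean and the other at the old one. The upper bound gives termination, and the two bounds together give the local properties by continuity alone. No remainder has to be estimated, and no perturbation bound for the chains is needed. Strict minimality is obtained on a neighborhood, rather than one mixing direction at a time.
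\end{abstract}

\textbf{Keywords}: stochastic game, team variance, policy iteration, local optimality, envelope inequality

\section{Introduction}\label{section_intro}

The long-run variance of rewards tells how steadily a stochastic system operates. It is harder to optimize than the long-run mean, because the cost of each step is measured from a center that moves with the policy. Policy iteration for Markov decision processes (MDPs) can be adapted to this criterion, but its guarantee becomes local, and the analysis has to account for the moving center.

One line of research handles the variance by mathematical programming over state-action frequencies \citep{Filar89,Sobel94}. Another freezes the center at a constant, called the pseudo mean, and alternates between improving the policy and resetting the constant \citep{Xia16,Xia20}. \citet{Zhang21} treat such an alternation as a block coordinate method. \citet{XiaMa25} track the advantage function as the pseudo mean varies, and use a dominance relation between policies to find global optima.

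For several decision-makers, \citet{Xia25} introduces the team variance of a game with separately controlled chains and gives a decentralized algorithm for it. Theorem~5 of that paper establishes finite convergence and describes the limit. The proof first derives a difference formula for two policies $u$ and $v$, which contains a quadratic remainder $n(\mu^v-\mu^u)^2$ in their team means. It then differentiates this formula in a mixing probability $\delta$, and examines the sign of the derivative in each direction. The differentiation tacitly uses that the remainder is $o(\delta)$. This is true, but it needs a rate for the change of the team mean, and continuity does not supply one.

Related proofs also carry a second-order term. For mean-variance team games with a common state, \citet{HuXia25} use a difference formula with the same kind of remainder and a derivative formula. They reach strict optimality on a neighborhood through further results on local Nash equilibria. For long-run conditional value-at-risk, \citet[Proposition~3]{Wang26} obtain optimality on a neighborhood from a lower bound with a quadratic error, which relies on Lipschitz dependence of the quantile on the policy.

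In this paper, we avoid the remainder by comparing two policies twice, once around each of their team means. This shortens the analysis in two ways. First, the exact difference formula, the rate estimate and the differentiation give way to one inequality, whose proof uses only the Poisson equation and the fact that a mean minimizes the mean squared deviation. Second, a single limit in this inequality yields both stationarity and strict minimality on a neighborhood, with no separate passage from directions to neighborhoods.

The ingredients are classical. Evaluating each of two functions at the minimizer of the other is the standard device behind envelope theorems \citep{Danskin66,Milgrom02}. Identity (\ref{eq_pd}) below is the usual performance difference formula, from which derivatives of ordinary average costs are known to follow \citep{Cao07}. Our upper bound and termination argument are in substance those of \citet{Xia25}, and go back to \citet{Howard60}. What we add is the matching lower bound without an error term, and its use for the entire local analysis. Its closest relatives known to us are the dominance relation of \citet{XiaMa25} and the bound of \citet{Wang26}. We assume no result from these works.

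Section~\ref{section_model} sets up the game. Section~\ref{section_result} proves the inequality, recalls the algorithm and proves the theorem. Section~\ref{section_example} works through a small example, and Section~\ref{section_conclusion} concludes.

\section{Problem Formulation}\label{section_model}

There are $n$ players, and player $i$ has a finite state space $\mathcal S_i$ and a finite action space $\mathcal A_i$. We work under the hypotheses of \citet{Xia25}.

\begin{assumption}\textbf{(Separate chains and local information)}\label{assm_1}
The transition probabilities $p_i(s'|s,a)$ and rewards $r_i(s,a)$ of player $i$ involve only that player's state and action. No player sees the states or actions of the others.
\end{assumption}

We regard the sets $\mathcal S_i$ as disjoint and let $s$ range over their \emph{union}. A state then identifies its owner, so we write $r(s,a)$ and $p(s'|s,a)$ without a player index, with $p(s'|s,a)=0$ when $s$ and $s'$ have different owners. A stationary joint policy $v$ assigns to every $s$ a distribution $v(\cdot|s)$ on its owner's actions. The transition matrix $\bm P^v$ on the union is block diagonal, with one block per player.

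Let $\SR$ be the polytope of these policies and $\SD$ the finite subset of deterministic ones. For $u\in\SD$, the action at $s$ is written $u(s)$. The \emph{mixed policy} $(1-\delta)u+\delta w$ is the element of $\SR$ under which each player, at each step, follows $w$ with probability $\delta$ and $u$ otherwise. The mixed policy space spanned by a set of policies is its convex hull. In particular, $\conv\SD=\SR$.

\begin{assumption}\textbf{(Ergodicity)}\label{assm_2}
For every $v\in\SR$, each block of $\bm P^v$ is irreducible.
\end{assumption}

Let the row vector $\bm\pi^v$ list the stationary distributions of the $n$ blocks. Its entries are positive and sum to one on each $\mathcal S_i$. It is continuous in $v$: if $v_k\to v$, every limit point of $\bm\pi^{v_k}$ is blockwise a stationary distribution of $\bm P^v$, and so equals $\bm\pi^v$.

For a function $f(s,a)$, the sum of the players' long-run averages of $f$ is
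\[
\av{f}{v}:=\sum_{s,a}\pi^v(s)\,v(a|s)\,f(s,a).
\]
Put $c_y(s,a):=(r(s,a)-y)^2$ for $y\in\mathbb R$. The \emph{team mean} and the \emph{team variance} are
\[
\mu^v:=\frac1n\av{r}{v},\qquad J^v:=\av{c_{\mu^v}}{v},
\]
and the players wish to minimize $J^v$. Note that $\mu^v$ is continuous in $v$. Since $\frac1n\av{\cdot}{v}$ is an expectation, and a mean minimizes the mean squared deviation,
\begin{equation}\label{eq_min}
J^v\le\av{c_y}{v}\quad\text{for all }y\in\mathbb R,\quad\text{with equality at }y=\mu^v.
\end{equation}

\section{Main Results}\label{section_result}

We start with the quantities that the algorithm computes. For $u\in\SD$ and $y\in\mathbb R$, the \emph{performance potential} $g^u_y$ solves the Poisson equation
\begin{equation}\label{eq_poisson}
c_y(s,u(s))+\sum_{s'}p(s'|s,u(s))\,g^u_y(s')=g^u_y(s)+\eta_i,\qquad s\in\mathcal S_i,
\end{equation}
where $\eta_i:=\sum_{s\in\mathcal S_i}\pi^u(s)c_y(s,u(s))$. On a block with transition matrix $\bm P$, stationary distribution $\bm\pi$ and cost vector $\bm c$, the solution is $(\bm I-\bm P+\bm 1\bm\pi)^{-1}\bm c$, up to an additive constant.\footnote{If $(\bm I-\bm P+\bm 1\bm\pi)\bm x=\bm c$, multiplying by $\bm\pi$ gives $\bm\pi\bm x=\bm\pi\bm c$, so $\bm x$ solves the Poisson equation. By irreducibility, only constant vectors satisfy $\bm x=\bm P\bm x$. This gives invertibility (take $\bm c=\bm 0$) and uniqueness up to a constant. The series that defines the potential in \citet{Xia25} is one such solution.} Define
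\begin{align*}
Q^u_y(s,a)&:=c_y(s,a)+\sum_{s'}p(s'|s,a)\,g^u_y(s'),\\
A^u_y(s,a)&:=Q^u_y(s,a)-Q^u_y(s,u(s)).
\end{align*}
The \emph{advantage} $A^u_y$ does not depend on the additive constants, and it vanishes when $a=u(s)$. It is continuous in $y$, being a fixed linear function of $c_y$.

\begin{lemma}\label{lemma1}
For all $u\in\SD$ and $v\in\SR$,
\begin{equation}\label{eq_bounds}
\boxed{\ \av{A^u_{\mu^v}}{v}\ \le\ J^v-J^u\ \le\ \av{A^u_{\mu^u}}{v}.\ }
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq_poisson}), for $s\in\mathcal S_i$,
\[
A^u_y(s,a)=c_y(s,a)-\eta_i+\sum_{s'}p(s'|s,a)\,g^u_y(s')-g^u_y(s).
\]
Apply $\av{\cdot}{v}$. The potentials cancel because $\bm\pi^v\bm P^v=\bm\pi^v$, and the constants add up to $\sum_i\eta_i=\av{c_y}{u}$. Hence
\begin{equation}\label{eq_pd}
\av{A^u_y}{v}=\av{c_y}{v}-\av{c_y}{u}.
\end{equation}
Now use (\ref{eq_min}) on the two averages on the right. At $y=\mu^v$, the first equals $J^v$ and the second is at least $J^u$. At $y=\mu^u$, the first is at least $J^v$ and the second equals $J^u$.
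\end{proof}

The algorithm makes the upper bound in (\ref{eq_bounds}) negative whenever it can. Each player needs only its own block and the number $\mu^u$.

\begin{center}
\begin{boxedminipage}{\columnwidth}
\vspace{4pt}
\textbf{Initialization.} Take any $u\in\SD$.

\medskip
\textbf{Policy Evaluation.} Compute $y=\mu^u$ and $g^u_y$.

\medskip
\textbf{Policy Improvement.} At every state $s$, its owner picks $u'(s)\in\argmin_a Q^u_y(s,a)$, keeping $u'(s)=u(s)$ whenever $u(s)$ is a minimizer.

\medskip
\textbf{Stopping Rule.} Output $u$ if $u'=u$. Otherwise replace $u$ by $u'$ and return to the evaluation step.
\vspace{4pt}
\end{boxedminipage}

\smallskip
\textbf{Algorithm 1.} The decentralized policy iteration of \citet{Xia25}.
\end{center}

The next statement is Theorem~5 of \citet{Xia25}, with its two alternatives spelled out as at the end of the original proof. We also allow randomized mixing directions, and we give strict minimality in its neighborhood form.

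\begin{theorem}\label{theorem1}
Algorithm~1 strictly lowers the team variance at every change of policy and stops after finitely many iterations. Its output $u$ has the following properties.
\begin{enumerate}
\item[(a)] For every $w\in\SR$, the derivative
\[
D(w):=\lim_{\delta\downarrow0}\frac{J^{(1-\delta)u+\delta w}-J^u}{\delta}
\]
exists and is nonnegative, and it is affine in $w$. Thus $\SD$ splits into a set $W_0$ on which $D=0$ and a set $W_+$ on which $D>0$. The policy $u$ is a first-order stationary point in $\conv W_0$, that is, $D$ vanishes there.
\item[(b)] The policy $u$ is a strict local minimum in $\conv(\{u\}\cup W_+)$, that is, $J^v>J^u$ for all $v\ne u$ in this set that are close enough to $u$.
\end{enumerate}
In particular, if $W_0=\{u\}$, then $u$ is a strict local minimum in all of $\SR$.
\end{theorem}

\begin{proof}
First, suppose that an iteration replaces $u$ by $u'\ne u$. By the rule for ties, $A^u_{\mu^u}(s,u'(s))$ is negative where the action changes, and it is zero elsewhere. Since $\bm\pi^{u'}$ is positive, the upper bound in (\ref{eq_bounds}) gives $J^{u'}<J^u$. As $\SD$ is finite, the algorithm stops. Its output $u$ satisfies $A^u_{\mu^u}(s,a)\ge0$ for all $s$ and $a$.

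Second, let $v=(1-\delta)u+\delta w$ with $w\in\SR$ and $0<\delta\le1$. Because $A^u_y$ vanishes on the actions of $u$, dividing (\ref{eq_bounds}) by $\delta$ gives
\begin{equation}\label{eq_squeeze}
\sum_{s,a}w(a|s)\,\pi^v(s)A^u_{\mu^v}(s,a)\le\frac{J^v-J^u}{\delta}\le\sum_{s,a}w(a|s)\,\pi^v(s)A^u_{\mu^u}(s,a).
\end{equation}
As $v\to u$, we have $\bm\pi^v\to\bm\pi^u$ and $\mu^v\to\mu^u$. So both finite sums tend to
\begin{equation}\label{eq_D}
D(w)=\sum_{s,a}w(a|s)\,\pi^u(s)A^u_{\mu^u}(s,a)\ \ge\ 0,
\end{equation}
and they do so uniformly in $w$, since $0\le w(a|s)\le1$. This proves (a).

Every $v\ne u$ in $\conv(\{u\}\cup W_+)$ has the above form with $w\in\conv W_+$, and then $D(w)\ge\min_{W_+}D>0$. By the uniform convergence, the left side of (\ref{eq_squeeze}) is positive for all such $v$ close enough to $u$. This proves (b).
\end{proof}

The proof is now complete. The following remarks record what else it shows.

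\medskip
\noindent\textbf{Remark 1.} By (\ref{eq_D}), $D(w)=0$ exactly when $w$ uses only actions that attain the minimum in the last improvement step. For such $w$, the right side of (\ref{eq_squeeze}) is zero, so $J^v\le J^u$ on the whole segment from $u$ to $w$. Hence $u$ is a strict local minimum in $\SR$ if and only if the last improvement step has no ties. \citet{HuXia25} give the corresponding characterization for their model.

\medskip
\noindent\textbf{Remark 2.} Theorem~\ref{theorem1} needs irreducibility only for the policies that the algorithm visits. Indeed, every $v$ close to the output $u$ has $\bm P^v\ge\frac12\bm P^u$ entrywise, so its blocks are irreducible as well. Aperiodicity is never used.

\medskip
\noindent\textbf{Remark 3.} The proof never expands the square. It applies unchanged to $J^v=\min_y\av{c_y}{v}$ for any cost $c_y(s,a)$ continuous in $y$, provided that $\mu^v$ is replaced throughout by a minimizer that is continuous in $v$. This covers random rewards $R$ with finite second moments, through $c_y(s,a)=\mathbb E[(R-y)^2\,|\,s,a]$. It also covers $c_y=|r-y|^q$ with $q>1$, whose minimizer is unique and bounded, and hence continuous by the limit point argument of Section~\ref{section_model}. Here a Lipschitz estimate for the center can fail. For $q=4$ and rewards $0$ and $1$ taken with probabilities $1-\delta$ and $\delta$, the minimizer solves $(1-\delta)y^3=\delta(1-y)^3$ and has order $\delta^{1/3}$. So no such estimate is hidden in the proof.

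\section{Numerical Example}\label{section_example}

A game small enough to solve by hand displays both bounds and both alternatives of the theorem. There are two players with one state each. Player~1 always earns $-1$. Player~2 earns $1$ under policy $u$ and $b$ under policy $w$. Then $\mu^u=0$ and $J^u=2$, and the action used by $w$ has advantage $b^2-1-2y(b-1)$. For $v=(1-\delta)u+\delta w$, we find $\mu^v=\delta(b-1)/2$, and (\ref{eq_bounds}) reads
\[
\delta(b^2-1)-\delta^2(b-1)^2\ \le\ \underbrace{\delta(b^2-1)-\tfrac12\delta^2(b-1)^2}_{J^v-J^u}\ \le\ \delta(b^2-1).
\]
Started at $u$, Algorithm~1 stops at once if and only if $|b|\ge1$.

For $b=-2$, the lower bound $3\delta-9\delta^2$ is positive when $0<\delta<1/3$, so $u$ is a strict local minimum. It is not a global one, as $J^w=1/2$. For $b=-1$, the two actions tie and $J^v=2-2\delta^2$. The output is then stationary but has the largest team variance of all policies. Thus the stationary alternative cannot be removed from the theorem.

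\section{Conclusion}\label{section_conclusion}

We have derived the convergence theorem of \citet{Xia25} from a two-sided bound on the change in team variance. Centering the cost at the old team mean gives descent. Centering it at the new team mean gives a matching lower bound, after which the local properties of the output follow by continuity. The argument gives no useful bound on the number of iterations. It also requires a center that varies continuously with the policy, so criteria such as conditional value-at-risk with discrete costs remain a topic for further study.

\end{document}
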